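# Making Post Hoc Correction Safe with the Exponential Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest way of obtaining a predictor that satisfies equalized odds: minimize a loss over a hypothesis class, ignoring the constraint, and correct the minimizer afterwards. Woodworth et al. [18] showed that the result can be no better than guessing. We ask whether some choice of loss rules out such failures, and find that the exponential loss does. If two groups are each fitted from a convex class with an intercept, then on every distribution the corrected predictor is within a factor $\rho\approx1.321$ of the best non-discriminatory predictor in the class, where $\rho\log\rho=1/e$. We determine the exact worst case for any number of groups, with and without convexity. We also show that essentially no other proper loss has a constant-factor guarantee, and identify the classes closed under recalibration for which correction loses nothing.

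## 1 Introduction

A risk score is often built by one party and made non-discriminatory by another. A lender, for instance, may buy a credit score and then have to ensure that its errors fall equally on different groups of applicants. The lender can adjust the score but cannot retrain it. It therefore matters whether ordinary training preserves the information that the adjustment will need.

We consider features $X$, a label $Y\in\{\pm1\}$, and a protected attribute $A$ with $k\ge2$ values. We write $P_{ya}=\mathbb P(Y=y,A=a)$, assumed positive, and $\pi_y=\mathbb P(Y=y)$. The following notions are due to Hardt, Price and Srebro [10].

**Definition 1.** A possibly randomized predictor $R$ is *non-discriminatory* if $R$ and $A$ are conditionally independent given $Y$. A predictor is *derived* from $R$ if it is a randomized function of $(R,A)$.

Fix a loss $\ell$, let $\mathcal L(R)=\mathbb E\,\ell(R,Y)$, and let $\widehat R$ be a minimizer of $\mathcal L$ over a class $\mathcal H$ of functions $h(x,a)$. We compare
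$$
\begin{aligned}
\widetilde{\mathcal L}&=\inf\{\mathcal L(\widetilde R):\widetilde R\text{ is non-discriminatory and derived from }\widehat R\},\\
\mathcal L^*&=\inf\{\mathcal L(h):h\in\mathcal H\text{ is non-discriminatory}\}.
\end{aligned}
$$
The loss of the best constant predictor is denoted by $\mathcal L_0$.

Post hoc correction is nearly optimal when $\widehat R$ is close to the Bayes regressor [10, 19], and it is very competitive in experiments [6]. For restricted classes, however, Woodworth, Gunasekar, Ohannessian and Srebro [18] gave examples with $\widetilde{\mathcal L}=\mathcal L_0$ and $\mathcal L^*$ arbitrarily small. They concluded that training must take the constraint into account.

Later guarantees relative to a class accordingly change the training. Agarwal et al. [1] solve a sequence of reweighted problems. Globus-Harris et al. [9] and Hu et al. [11] replace the loss minimizer by a multicalibrated predictor, which generally lies outside the class. Loss minimization does give multicalibration for most sizes of large neural networks [4], but we know of no guarantee for the plain minimizer over an arbitrary misspecified class. This leads to our question: *is there a loss whose minimizer can always be corrected, whatever the class and the distribution?*

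In Section 2 we show that the squared and logistic losses do not have this property. They fail completely even for unregularized linear predictors fitted separately in each group.

In Section 3 we show that the exponential loss does have it, provided each group has its own intercept. We find the exact worst-case ratio $\widetilde{\mathcal L}/\mathcal L^*$ for convex classes. For arbitrary classes fitted separately in each group, we find the exact worst-case value of $\widetilde{\mathcal L}$ as a function of $\mathcal L^*$. An efficient learning procedure follows.

In Section 4 we classify proper losses by the guarantee they allow, and in Section 5 we determine the classes for which $\widetilde{\mathcal L}\le\mathcal L^*$ always holds.

## 2 Failure of Linear and Logistic Regression

We say that $\mathcal H$ *has intercepts* if it is closed under adding any function of $a$. It is *decoupled* if it has the form $\{h:h(\cdot,a)\in\mathcal F_a\text{ for all }a\}$. The linear predictors $w^Tx+b_a$ have intercepts, and the predictors $w_a^Tx+b_a$ are in addition decoupled.

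In Example 2 of [18], the coefficient of $A$ competes with the other coefficients for a norm or sparsity budget. One might hope that removing this competition removes the problem. It does not.

**Example 1.** *For every $\delta\in(0,1/4)$ there is a distribution with $X\in\mathbb R^2$ and two groups of equal size such that, for either of the two linear classes above and for either the squared or the logistic loss,* **a)** $\mathcal L^*\le\delta$ *but* **b)** $\widetilde{\mathcal L}\ge(1-\delta)\mathcal L_0$.

In this distribution each group has one rare label. The feature $X_1$ is non-discriminatory and equals $Y$ except on a few outliers. The feature $X_2$ flags a $\delta$ fraction of the group's rare label. The outliers cancel the gradient in the direction of $X_1$, so the fit uses only $X_2$, and little can be recovered from it. The details are in Appendix A.

## 3 Post Hoc Correction under the Exponential Loss

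In this section $\ell(r,y)=e^{-yr}$, the loss minimized by AdaBoost, and $\mathcal L_0=2\sqrt{\pi_-\pi_+}$. Define the *balanced loss* of $g$ in group $a$ by
$$B_a(g)=\tfrac12\mathbb E[e^{g}\mid Y=-1,A=a]+\tfrac12\mathbb E[e^{-g}\mid Y=1,A=a].$$
With $\tau_a=\frac12\log(P_{+a}/P_{-a})$ and $\tau=\frac12\log(\pi_+/\pi_-)$, substitution gives
$$\mathcal L(g+\tau_A)=\sum_a2\sqrt{P_{-a}P_{+a}}\,B_a(g),\tag{1}$$
$$\mathcal L(h)=\mathcal L_0\,B_a(h-\tau)\quad\text{for every }a\text{, if }h\text{ is non-discriminatory}.\tag{2}$$
Thus the intercepts absorb the base rates that caused the failure in Example 1. This insensitivity to class proportions is known from the corresponding splitting criterion for decision trees [7].

The *region* $U_a(R)\subseteq[0,\infty)^2$ consists of the points $(\alpha,\beta)$ such that some randomized binary function of $R$ has false positive rate at most $\alpha$ and false negative rate at most $\beta$ in group $a$. For a region $U$, set
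$$K_U(t)=\inf_{(\alpha,\beta)\in U}(e^t\alpha+e^{-t}\beta),\qquad Z(U)=\frac12\int_{-\infty}^\infty K_U(t)\,dt.$$
The functional $Z$ decreases as $U$ grows, and it is linear under Minkowski combinations. Suppose $R$ takes finitely many values, with laws $p$ and $q$ given $Y=-1$ and $Y=1$. We call $(p,q)$ its *pair*. Then
$$K_U(t)=\sum_r\min(e^tp_r,e^{-t}q_r),\qquad Z(U)=\sum_r\sqrt{p_rq_r},\tag{3}$$
so $Z$ is the Bhattacharyya coefficient. The next lemma is the real-valued form of the intersection of ROC regions in [10].

**Lemma 1.** *If $R$ takes finitely many values, the infimum of the loss over non-discriminatory predictors derived from $R$ is $\mathcal L_0\,Z(\bigcap_aU_a(R))$.*

### 3.1 Convex classes

For $\kappa>1$, let $\rho(\kappa)>1$ be the solution of
$$\rho\log\rho=(\kappa-1)/e.$$
For example, $\rho(2)\approx1.321$, $\rho(3)\approx1.589$ and $\rho(10)\approx3.007$. For large $\kappa$ we have $\rho(\kappa)\sim\kappa/(e\log\kappa)$.

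**Theorem 1.** *Let $\mathcal H$ be convex and have intercepts. Then*
$$\widetilde{\mathcal L}\le\rho(\kappa)\,\mathcal L^*,\qquad\text{where }\kappa=\frac{\sum_a\sqrt{P_{-a}P_{+a}}}{\min_a\sqrt{P_{-a}P_{+a}}}.$$
*If $\mathcal H$ is also decoupled, then $\widetilde{\mathcal L}\le\rho(k)\,\mathcal L^*$. For every choice of $(P_{ya})$, both constants are the best possible, already for linear predictors on $\mathbb R^2$.*

The decoupled bound depends on neither the group sizes nor the base rates. In Example 1 we have $\kappa=2$, and $\mathcal L^*\le\delta$ holds for the exponential loss too. Changing the loss therefore turns a nearly useless corrected predictor into a nearly perfect one.

The upper bound uses the following estimate.

**Lemma 2.** *Let $Y$ be uniform. Let $G_1,\dots,G_k$ be jointly distributed with $Y$ so that, given $Y=y$, each $G_a$ has the law of $g(X,A)$ given $Y=y,A=a$. Then the infimum of the loss over non-discriminatory predictors derived from $g$ is at most $\mathcal L_0\,\mathbb E\max_ae^{-YG_a}$.*

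A non-discriminatory competitor has the same conditional laws in all groups, so we can couple the groups through its value. First-order optimality of $\widehat R$ then becomes an entropy inequality that controls the maximum in Lemma 2. Appendix B.2 gives the argument.

### 3.2 Arbitrary classes

For $z\in(0,1)$ define the increasing function
$$\Psi_k(z)=z\left(1+(k-1)\tanh\frac{\log(1/z)}{k-1}\right).$$

**Theorem 2.** *Let $\mathcal H$ be any decoupled class with intercepts. If $\mathcal L^*\le z\mathcal L_0$, then*
$$\widetilde{\mathcal L}\le\Psi_k(z)\,\mathcal L_0 .$$
*For every $k$, $z$ and $(P_{ya})$ this is the best possible, already for 1-sparse linear predictors with bounded slope. Moreover, the infimum of the 0-1 loss over non-discriminatory classifiers derived from $\widehat R$ is at most $\mathcal L^*/2$, whatever the value of $k$.*

For two groups, $\Psi_2(z)=2z/(1+z^2)$. In general $\Psi_k(z)\le z\min\{k,\,1+\log(1/z)\}<1$. So whenever the class contains a non-discriminatory predictor that beats the constants, post hoc correction beats them too. The theorem rests on a sharp geometric inequality.

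**Lemma 3.** *If $U_1,\dots,U_k$ are regions of finite pairs with $Z(U_a)\le z$, then $Z(\bigcap_aU_a)\le\Psi_k(z)$. Equality is attained.*

In information-theoretic terms, this bounds the Bhattacharyya coefficient of the best channel that is degraded with respect to $k$ given binary-input channels. The closest result we know is by Liu, Hassani and Urbanke [16], who found that channel for the infinite family of all symmetric channels of a given capacity. The difficulty for finite $k$ is that one region may contribute many separate edges to the intersection. The proof is in Appendix B.3.

Both upper bounds also hold against randomized competitors that draw a member of $\mathcal H$ independently of the example, since the optimality inequalities can be averaged over the draw. This covers linear predictors with group-dependent additive noise.

### 3.3 Learning from finite samples

Splitting the sample between training and correction, as in [18], gives an efficient procedure whose first step has no non-discrimination constraint.

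**Corollary 1.** *Let $\|X\|_2\le1$ and $\mathcal H=\{w_a^Tx+b_a:\|w_a\|_2\le D\}$. Given $\mathrm{poly}(e^D,k,1/\epsilon)\log(2/\delta)/\min_{ya}P_{ya}$ samples, one can compute in time polynomial in the sample size and the dimension a randomized predictor $\widetilde R$ with the following properties. With probability at least $1-\delta$, it satisfies $\mathcal L(\widetilde R)\le\rho(k)\mathcal L^*+\epsilon$, and for each label its conditional laws in any two groups are within total variation distance $\epsilon$.*

This does not conflict with the hardness result of [18], in which only the sign of the competitor is non-discriminatory.

## 4 Characterizing Losses That Allow Correction

To compare losses without reference to a parametrization, we now predict probabilities $p\in[0,1]$. We consider strictly proper losses in the form of Schervish [17]:
$$\ell(p,-1)=\int_0^pc\,w(c)\,dc,\qquad\ell(p,1)=\int_p^1(1-c)\,w(c)\,dc,\tag{4}$$
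where $w$ is positive and continuous on $(0,1)$ and $\int c(1-c)w(c)\,dc<\infty$. Let
$$\Phi(u,v)=\min_p\,[u\,\ell(p,-1)+v\,\ell(p,1)],\qquad N_o(u,v)=\frac{\Phi(u,ov)}{\Phi(1,o)},$$
$$\omega(\epsilon)=\sup_{o>0}\max\{N_o(\epsilon,1),N_o(1,\epsilon)\}.$$
Here $o$ plays the role of the odds of a positive label.

A nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$ is *recalibrable* if $\phi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every nondecreasing $\phi:[0,1]\to[0,1]$. Decision trees of a given size and monotone single-index models are examples. A *problem* consists of a finite domain $\mathcal X$, a recalibrable class $\mathcal F$ used separately in each group, a distribution, and a minimizer $\widehat R$.

**Theorem 3.** *For every loss of the form (4):*

**a)** *There is a constant $C$ with $\widetilde{\mathcal L}\le C\mathcal L^*$ in all two-group problems if and only if $\Phi(u,v)$ is within constant factors of $u^{1-\theta}v^\theta$ for some $\theta\in(0,1)$.*

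**b)** *If $\omega(\epsilon)<1$ for some $\epsilon\in(0,1)$, there are $C,\gamma>0$ with $\widetilde{\mathcal L}/\mathcal L_0\le C(\mathcal L^*/\mathcal L_0)^\gamma$ in all problems, for all $k$.*

**c)** *Otherwise, for every $\delta>0$ there is a two-group problem with $\mathcal L^*\le\delta\mathcal L_0$ and $\widetilde{\mathcal L}\ge(1-\delta)\mathcal L_0$.*

Up to a constant, $u^{1-\theta}v^\theta$ is the function $\Phi$ of the exponential loss that charges $e^{\theta r}$ on negatives and $e^{-(1-\theta)r}$ on positives. The same functions appear in Zimmermann's characterization of tree impurities that are exactly insensitive to class weights [20]. Part a) needs an approximate form of that insensitivity, which we handle with Hyers' theorem [12]. The proof is in Appendix C.1.

The symmetric Beta family $w(c)=(c(1-c))^{-s}$, $s<2$, of [5] displays all three behaviors. For $s\le1$, which includes the squared loss ($s=0$) and the logistic loss ($s=1$), correction can fail completely. For $1<s<2$ there is a polynomial guarantee. A constant factor holds only at $s=3/2$, which is the exponential loss.

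Theorem 3 concerns training on the distribution as given. If one first reweights so that $A$ is uniform and independent of $Y$, in the spirit of [14], then inequality (10) below gives a factor $k$ for any of these losses. The exponential loss needs no such intervention.

## 5 Characterizing Classes with Optimal Correction

For the unrestricted class, post hoc correction loses nothing [10]. The only restrictions that preserve this property are order constraints.

**Theorem 4.** *Fix a loss of the form (4), a number of groups $k\ge2$, and a recalibrable class $\mathcal F$ on a finite domain. Then $\widetilde{\mathcal L}\le\mathcal L^*$ for all distributions and all minimizers if and only if $\mathcal F$ consists of all functions that are nondecreasing with respect to some preorder.*

Sufficiency follows from the classical fact that isotonic regression is optimal at all thresholds at once [2, 13]. For necessity, we use a second group to expose any threshold at which the fit in the first group is suboptimal. This forces the level sets of $\mathcal F$ to form a lattice; see Appendix C.2.

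## 6 Conclusion

Whether post hoc correction can be trusted with a restricted class depends on the training loss. The squared and logistic losses can discard almost everything that the correction needs. The exponential loss with group intercepts cannot, and we computed its worst case exactly. Our results concern binary labels and corrections that may randomize and use $A$. We do not know whether any loss has a similar property for three or more labels.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[2] R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[3] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[4] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

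[5] A. Buja, W. Stuetzle, Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Manuscript, 2005.

[6] A. Cruz, M. Hardt. Unprocessing seven years of algorithmic fairness. arXiv:2306.07261.

[7] C. Drummond, R. Holte. Exploiting the cost (in)sensitivity of decision tree splitting criteria. ICML, 2000.

[8] B. Davey, H. Priestley. *Introduction to Lattices and Order*. Cambridge University Press, 2002.

[9] I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, A. Roth. Multicalibrated regression for downstream fairness. arXiv:2209.07312.

[10] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NIPS, 2016.

[11] L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. arXiv:2209.07463.

[12] D. H. Hyers. On the stability of the linear functional equation. *PNAS* 27, 1941.

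[13] A. Jordan, A. Mühlemann, J. Ziegel. Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Ann. Inst. Statist. Math.* 74, 2022.

[14] F. Kamiran, T. Calders. Data preprocessing techniques for classification without discrimination. *Knowl. Inf. Syst.* 33, 2012.

[15] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.

[16] W. Liu, S. H. Hassani, R. Urbanke. The least degraded and the least upgraded channel with respect to a channel family. arXiv:1304.5150.

[17] M. Schervish. A general method for comparing probability assessors. *Ann. Statist.* 17, 1989.

[18] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. arXiv:1702.06081.

[19] R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

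[20] D. Zimmermann. Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees. Preprint, 2019.

## A Deferred Proofs from Section 2

Let $A$ be uniform on $\{\pm1\}$. Take a small $\epsilon>0$ and put $\eta=\epsilon\delta/(1-\epsilon)\le\delta$. Given $A=-1$, the distribution is as follows, with $M$ chosen below.

| $Y$ | $X_1$ | $X_2$ | probability |
|---|---|---|---|
| $-1$ | $-1$ | $0$ | $1-\epsilon-\epsilon\delta$ |
| $-1$ | $M$ | $1$ | $\epsilon\delta$ |
| $1$ | $1$ | $1$ | $\epsilon\delta$ |
| $1$ | $1$ | $0$ | $\epsilon(1-\delta-\eta)$ |
| $1$ | $-M$ | $0$ | $\epsilon\eta$ |

Given $A=1$, negate $Y$, $X_1$ and $X_2$. For every value of $(Y,A)$, we have $X_1=-MY$ with probability $\eta$ and $X_1=Y$ otherwise. Hence $X_1$ is non-discriminatory.

Let $R$ be the optimal function of $(X_2,A)$. By symmetry it has the form $wX_2+bA$, so it lies in both classes. For both losses, the derivative of the loss at $R$ is a constant multiple of $\mathbf 1\{Y=1\}-p$, where $p=\mathbb P(Y=1\mid X_2,A)$. This residual is orthogonal to every function of $(X_2,A)$.

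In group $-1$, we have $p=1/2$ when $X_2=1$. When $X_2=0$, $p$ equals a number $p_0$ that does not depend on $M$. Replacing $X_1$ by $X_1+1-2X_2$ gives
$$\mathbb E\big[(\mathbf 1\{Y=1\}-p)X_1\mid A=-1\big]=\epsilon(1-p_0)\big[2(1-\delta-\eta)-(M-1)\eta\big]-\tfrac12\epsilon\delta(M-1).$$
This is positive at $M=1$ and negative at $M=1+4/\delta$. Choose $M$ in between to make it zero. By symmetry it then vanishes in the other group too. So $R$ is stationary, and strict convexity gives $\widehat R=R$ almost surely.

The squared loss of $X_1$ is $\eta(M+1)^2$. The logistic and exponential losses of $wX_1$ are at most $e^{-w}+\eta e^{wM}$. Since $M\le1+4/\delta$, taking $w$ large and then $\epsilon$ small proves a).

In group $-1$, the laws of $X_2$ under the two labels are within total variation distance $\delta$. The same therefore holds for any non-discriminatory derived predictor. Its two laws share mass at least $1-\delta$, and this mass contributes at least $(1-\delta)\mathcal L_0$ to the loss. This proves b). ∎

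## B Deferred Proofs from Section 3

### B.1 Proofs of Lemmas 1 and 2

Integrating tails gives
$$B_a(g)=\frac12\int\Big(e^t\,\mathbb P(g>t\mid Y=-1,A=a)+e^{-t}\,\mathbb P(g\le t\mid Y=1,A=a)\Big)dt.\tag{5}$$
In particular, $Z(U_a(g))\le B_a(g)$. We also use Blackwell's theorem for dichotomies [3]: one finite pair is the image of another under a Markov kernel if and only if its region is contained in the region of the other.

*Proof of Lemma 1.* Let $U=\bigcap_aU_a(R)$. Each threshold of a non-discriminatory derived predictor has the same error rates in all groups, so these rates lie in $U$. The lower bound follows from (2) and (5).

Conversely, the boundary of $U$ from $(0,1)$ to $(1,0)$ consists of finitely many segments, with displacements $(p_j,-q_j)$. The pair $(p,q)$ has region $U$, and we call it the *meet* of the groups' pairs. By Blackwell's theorem, in each group we can generate from $R$ an index $j$ with conditional laws $p$ and $q$. Predicting $\tau+\frac12\log(q_j/p_j)$ has loss $\mathcal L_0\sum_j\sqrt{p_jq_j}$. Infinite predictions are approximated by large finite ones. ∎

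To treat general predictors, let $[g]_n$ be $g$ clipped to $[-n,n]$ and rounded to a multiple of $1/n$. Then $[g]_n\to g$ and $e^{\pm[g]_n}\le e(1+e^{\pm g})$, so dominated convergence applies.

*Proof of Lemma 2.* By this approximation we may assume that $g$ takes finitely many values. Put
$$\alpha(t)=\mathbb P(\max_aG_a>t\mid Y=-1),\qquad\beta(t)=\mathbb P(\min_aG_a\le t\mid Y=1).$$
These bound the error rates of $\{g>t\}$ in every group, so $(\alpha(t),\beta(t))\in\bigcap_aU_a(g)$. Hence
$$Z\Big(\bigcap_aU_a(g)\Big)\le\frac12\int\big(e^t\alpha(t)+e^{-t}\beta(t)\big)\,dt=\mathbb E\max_ae^{-YG_a},$$
and Lemma 1 applies. ∎

### B.2 Proof of Theorem 1

Let $\widehat g=\widehat R-\tau_A$, and let $\lambda$ be the probability vector proportional to $\sqrt{P_{-a}P_{+a}}$. By (1), $\widehat g$ minimizes $\sum_a\lambda_aB_a$ over $\mathcal H$. In the decoupled case it minimizes each $B_a$, so there we take $\lambda_a=1/k$ and $\kappa=k$ instead. In both cases $\min_a\lambda_a=1/\kappa$.

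**Upper bound.** Let $h\in\mathcal H$ be non-discriminatory with finite loss. Put $g^*=h-\tau\in\mathcal H$ and $z=\mathcal L(h)/\mathcal L_0$. Draw a uniform $Y$, and then draw $G^*$ from the law of $g^*$ given $Y$, which is common to all groups. For each $a$, draw $G_a$ from the law of $\widehat g$ in group $a$ given the label and given $g^*=G^*$.

By (2), $e^{-YG^*}/z$ is the density of a probability measure $Q$. With $V_a=e^{Y(G^*-G_a)}$, we have
$$B_a\big((1-s)\widehat g+sg^*\big)=z\,\mathbb E_QV_a^{1-s}\qquad(0\le s\le1).$$
Convexity of $\mathcal H$ and optimality of $\widehat g$ give $\sum_a\lambda_a\mathbb E_Q[(V_a-V_a^{1-s})/s]\le0$. As $s$ decreases from $1$ to $0$, the integrand increases from $V_a-1$ to $V_a\log V_a$. By monotone convergence,
$$\sum_a\lambda_a\,\mathbb E_Q[V_a\log V_a]\le0.\tag{6}$$
Let $V=\max_aV_a$. Since $v\log v+1/e\ge0$ for all $v>0$, we have pointwise
$$\frac1\kappa\Big(V\log V+\frac1e\Big)\le\sum_a\lambda_a\Big(V_a\log V_a+\frac1e\Big).$$
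Thus $\mathbb E_Q[V\log V]\le(\kappa-1)/e$, and Jensen's inequality gives $\mathbb E_QV\le\rho(\kappa)$. By Lemma 2,
$$\widetilde{\mathcal L}\le\mathcal L_0\,z\,\mathbb E_QV\le\rho(\kappa)\,\mathcal L(h).$$

**Lower bound.** Let $s=\log\rho(\kappa)$, so that $s=(\kappa-1)e^{-s-1}$, and fix $\Delta>0$. For the class $w_a^Tx+b_a$, let $J=\{1,\dots,k\}$ and $\theta_j=\Delta(j-\frac{k+1}2)$. For the class $w^Tx+b_a$, let $J$ consist of one group $j$ with $\lambda_j=1/\kappa$, and let $\theta_j=0$. Choose $c>0$ so that $m=1-c\sum_{j\in J}e^{\theta_j}>0$. Given $Y=y$ and $A=a$, draw the features as follows.

- For each $j\in J$, with probability $ce^{y\theta_j}$ set $X_1=\theta_j+ys$. If $j=a$, set $X_2=\theta_j$ and call the outcome *matched*. If $j\ne a$, set $X_2=X_1+y$ and call it *unmatched*.
- With probability $m$, set $X_1=X_2=y\,\Xi$, where $\Xi\in\{\pm M\}$ is independent of $(Y,A)$.

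The probabilities sum to one because the $\theta_j$ are symmetric about zero. The feature $X_1$ is non-discriminatory.

We check that $X_2$ is a stationary point of each $B_a$ for the first class, and of $\sum_a\lambda_aB_a$ for the second. Weight each outcome by its probability times $e^{-YX_2}$. Given either label, a matched outcome has weight $c$ and an unmatched one has weight $ce^{-s-1}$. The weights do not depend on the label, so the derivatives in the intercepts vanish.

In both cases, if the matched outcomes have total weight $W$ in the objective, then the unmatched ones have total weight $W(\kappa-1)e^{-s-1}=Ws$. The quantity $Y(X_2-X_1)$ equals $-s$ on matched outcomes, $1$ on unmatched ones, and $0$ otherwise. So the derivative in the direction $X_2-X_1$ vanishes.

In the direction $X_2$, the terms $y\theta_j$ cancel between the labels, and the condition becomes
$$Ws(s+1)+m\,\mathbb E[\Xi e^{-\Xi}]=0.$$
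For large $M$ we can choose $\mathbb P(\Xi=-M)$ to satisfy it, and then $\mathbb Ee^{-\Xi}\le2e^{-M}+Ws(s+1)/(mM)$. By strict convexity, $\widehat g=X_2$ almost surely.

The competitor $X_1+\tau$ shows that $\mathcal L^*/\mathcal L_0\le|J|ce^{-s}+o(1)$ as $M\to\infty$. On the other hand, (3) and the matched outcome give $K_{U_j(X_2)}(t)\ge ce^{-|t-\theta_j|}$ for $j\in J$. Integrating over the intervals $|t-\theta_j|\le\Delta/2$ and applying Lemma 1 yields $\widetilde{\mathcal L}/\mathcal L_0\ge|J|c(1-e^{-\Delta/2})$. Letting $M\to\infty$ and then $\Delta\to\infty$, the ratio approaches $e^s=\rho(\kappa)$. ∎

### B.3 Proof of Lemma 3

By the *line* $(u,v)\in(0,1]^2$ we mean the constraint $\alpha/u+\beta/v\ge1$. The regions of finite pairs are exactly the polygons cut from the quadrant by finitely many lines. Call the non-redundant lines *edges*, and order them so that $u_1<\dots<u_m$ and $v_1>\dots>v_m$. Put $c_i=\sqrt{u_iv_i}$ and $\sigma_i=\sqrt{u_i/v_i}$, with $u_0=\sigma_0=0$.

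Edge $i$ lies on $\alpha+\sigma_i^2\beta=u_i$ and begins at height $\beta_i=(u_i-u_{i-1})/(\sigma_i^2-\sigma_{i-1}^2)$. By (3) it contributes $\sigma_i(\beta_i-\beta_{i+1})$ to $Z$, where $\beta_{m+1}=0$. Summation by parts gives
$$Z=\sum_{i=1}^md_i,\qquad d_i=\frac{u_i-u_{i-1}}{\sigma_i+\sigma_{i-1}}.\tag{7}$$
We call $d_i$ the *gain* of edge $i$. Note that $d_1=c_1$ and $d_i\le c_i$.

**Equality.** Take $k$ lines with $c_j=z$ and with $\sigma_j$ in geometric progression from $z$ to $1/z$. Each line alone has $Z=z$. They are distinct tangents to the hyperbola $\alpha\beta=z^2/4$, so all of them are edges of the intersection. By (7), the intersection has $Z=\Psi_k(z)$.

**Step 1: Reduction to few edges.** Given a pair $(p,q)$ with region $U$, consider the polytope of vectors $\nu\ge0$ on its support that satisfy
$$\sum_r\nu_rp_r=\sum_r\nu_rq_r=1,\qquad\sum_r\nu_r\sqrt{p_rq_r}=Z(U).$$
The all-ones vector is a convex combination $\sum_l\mu_l\nu^l$ of vertices, each having at most three nonzero coordinates. Let $U^l$ be the region of the pair $(\nu^l_rp_r,\nu^l_rq_r)_r$. Tests $\phi^l$ for these pairs combine into the test $\sum_l\mu_l\nu^l\phi^l$ for $(p,q)$, so $U\supseteq\sum_l\mu_lU^l$. For any convex region $U'$ we get $U\cap U'\supseteq\sum_l\mu_l(U^l\cap U')$. Hence $Z(U\cap U')\le Z(U^l\cap U')$ for some $l$.

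Applying this to one group at a time, we may assume that each pair has at most three atoms. Each $U_a$ then has at most one edge with $u<1$ and $v<1$, because its first and last boundary segments contain $(0,1)$ and $(1,0)$. Color each edge of $\bigcap_aU_a$ by a group that it comes from. The resulting polygon is *admissible*, meaning that:

1. It uses at most $k$ colors, and the edges of any one color define a polygon with $Z\le z$.
2. The edges $2,\dots,m-1$ have distinct colors.

We prove that $Z\le\Psi_k(z)$ for all admissible polygons. Apply (7) to edge $i$ together with the later edges of its color. Deleting other edges can only increase gains, so
$$c_i+\sum_{i'>i\text{ of the color of }i}d_{i'}\le z.\tag{8}$$

**Step 2: The later edges.** Suppose $m\ge2$, and let $zt_j$ be the total gain of the edges $i>2$ of color $j$. We claim that
$$\sum_j\operatorname{artanh}t_j\le\tfrac12\log(1/u_2).\tag{9}$$
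Add the edges in the order $m,m-1,\dots,3$. When edge $i$ is added, let $zt$ be the current total of its color, and let $\gamma=u_{i-1}/u_i$. By (8), $c_i\le z(1-t)$ and $c_{i-1}\le z$. Therefore
$$\frac{d_i}z=\frac{1-\gamma}{z/c_i+\gamma z/c_{i-1}}\le\bar d:=\frac{(1-t)(1-\gamma)}{1+\gamma(1-t)}.$$
Since $2+t(1-t)=(2-t)(1+t)$,
$$\frac{1-t-\bar d}{1+t+\bar d}=\frac{\gamma(1-t)(2-t)}{2+\gamma t(1-t)}\ge\gamma\,\frac{1-t}{1+t}.$$
So $\operatorname{artanh}t$ grows by at most $\frac12\log(u_i/u_{i-1})$. These increments telescope, and $u_m\le1$ gives (9).

**Step 3: Good ends.** Let $T$ be the total gain of the edges $i>2$ that share a color with edge 1 or edge 2. Call the left end *good* if $u_2>z^2$ and $T\le z$. We show that a good left end implies $Z\le\Psi_k(z)$. By concavity of $\tanh$, it suffices to find $x_j\ge0$ with
$$Z/z\le1+\sum_{j=1}^{k-1}\tanh x_j,\qquad\sum_jx_j\le\log(1/z).$$

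If edges 1 and 2 have the same color, that color has total gain at most $z$ by (8). We take $x_j=\operatorname{artanh}t_j$ for the other colors and use (9).

Otherwise, call their colors 1 and 2, and put $\xi=1-t_1$, $\zeta=1-t_2$ and $\chi=z^2/u_2<1$. Goodness gives $\xi+\zeta\ge1$. Since $v_1\le1$, we have $u_1\ge c_1^2$ and $\sigma_1\ge c_1$. Thus
$$d_1+d_2\le c_1+\frac{u_2-c_1^2}{\sigma_2+c_1}=\frac{c_1+c_2}{1+c_1c_2/u_2}.$$
For fixed $u_2>z^2$, the right side increases in $c_1,c_2\in[0,z]$. By (8), $c_1\le z\xi$ and $c_2\le z\zeta$. So the total gain of colors 1 and 2, divided by $z$, is at most
$$2-\frac{(\xi+\zeta)\,\chi\xi\zeta}{1+\chi\xi\zeta}.$$
Let $x=\frac12\log(1/\chi)+\operatorname{artanh}t_1+\operatorname{artanh}t_2$. Then
$$1+\tanh x=2-\frac{2\chi\xi\zeta}{(2-\xi)(2-\zeta)+\chi\xi\zeta}.$$
The former expression is at most the latter provided that
$$(\xi+\zeta)\big[(2-\xi)(2-\zeta)+\chi\xi\zeta\big]-2(1+\chi\xi\zeta)\ge0.$$
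The left side is nonincreasing in $\chi$, and at $\chi=1$ it equals $2(\xi+\zeta-1)(1-\xi)(1-\zeta)\ge0$. We therefore use $x$ together with $\operatorname{artanh}t_j$ for the other $k-2$ colors. By (9), these numbers sum to at most $\log(1/z)$.

Exchanging $\alpha$ and $\beta$ reverses the order of the edges. This defines a mirror quantity $T'$ and a good right end, namely $v_{m-1}>z^2$ and $T'\le z$, with the same consequence.

**Step 4: A minimal counterexample.** Take an admissible polygon with $Z>\Psi_k(z)$ and the fewest edges. It uses at least two colors, and neither of its ends is good.

Suppose edge 2 is the last edge of its color. Then $T\le z$ by (8), so $u_2\le z^2$. Replace edges 1 and 2 by the line $(z^2,1)$, give it the color of edge 2, and discard redundant lines. The polygon shrinks, stays admissible and has fewer edges, which contradicts minimality.

So $m\ge3$, and edge 2 has the color of edge $m$. By symmetry, edge $m-1$ has the color of edge 1. If $m=3$ there would be only one color. Hence $m\ge4$, and two colors account for exactly the edges $1,2,m-1,m$.

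Now $T=d_{m-1}+d_m$, and (8) gives $T'\le c_1+c_2\le2z-T$. Also $T\le c_{m-1}+d_m$, which is the value of $Z$ for the last two edges alone. Their polygon contains that of the line $(1,v_{m-1})$, so $T\le\sqrt{v_{m-1}}$. If $T>z$, these two bounds make the right end good. Therefore $T\le z$, and likewise $T'\le z$.

Since neither end is good, $u_2\le z^2$ and $v_{m-1}\le z^2$. Replace the four edges by the lines $(z^2,1)$ and $(1,z^2)$, one in each of the two colors. This again gives a counterexample with fewer edges, a contradiction. ∎

### B.4 Proof of Theorem 2

**Upper bound.** By (1) and (2), $\widehat g=\widehat R-\tau_A$ satisfies $B_a(\widehat g)\le\mathcal L^*/\mathcal L_0$ for all $a$. Take any $z'\in(\mathcal L^*/\mathcal L_0,1)$. For large $n$, (5) shows that the regions $U_a$ of $[\widehat g]_n$ have $Z(U_a)\le z'$. Lemmas 1 and 3 give $\widetilde{\mathcal L}\le\Psi_k(z')\mathcal L_0$, and we let $z'\downarrow z$.

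By (3), $K_{U_a}(t)\le Z(U_a)\le z'$ for all $t$. The point $(\alpha,\beta)=\frac{z'}2(e^\tau,e^{-\tau})$ satisfies $e^t\alpha+e^{-t}\beta\ge z'$ for all $t$, so it lies in every $U_a$. Some classifier based on the meet therefore has error at most $\pi_-\alpha+\pi_+\beta=z'\mathcal L_0/2$. Let $z'\downarrow\mathcal L^*/\mathcal L_0$.

**Lower bound.** In each group use the class $\{wx_i+b:i\in\{1,2\},\ |w|\le1,\ b\in\mathbb R\}$. Let $\cosh r=1/z$, and let $\mathbb P(X_1=x\mid Y=y,A=a)=ze^{xy}/2$ for $x=\pm r$. Then $X_1$ is non-discriminatory and $B_a(X_1)=Z(U_a(X_1))=z$. Hence $\mathcal L^*\le z\mathcal L_0$, and no function of $X_1$ has balanced loss below $z$.

Take $z'<z$, and let $(u_a,v_a)$ be the lines that attain $\Psi_k(z')$. In group $a$, let $X_2=\frac12\log(v_a/u_a)$ with probability $u_a$ given $Y=-1$ and with probability $v_a$ given $Y=1$. Otherwise let $X_2=MY$. For large $M$ we have $B_a(X_2)\le z'+e^{-M}<z$. A minimizer exists, and in each group it must be a function of $X_2$. By Lemma 1, $\widetilde{\mathcal L}\ge\Psi_k(z')\mathcal L_0$. Let $z'\uparrow z$. ∎

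### B.5 Proof of Corollary 1

Below, $C$ denotes quantities polynomial in $e^D$ and $k$. Under a balanced loss, the optimal intercept for $w^Tx$ lies in $[-D,D]$. We therefore work in the convex class $\|w\|_2,|b|\le D$. For a non-discriminatory competitor the optimal shift is the same in every group, so we may assume that $g^*$ lies in this class too.

First, run projected stochastic gradient descent on each $B_a$, using one example of each label per step. By the standard high-probability bound for Lipschitz convex objectives [15], $C\epsilon^{-4}\log(2k/\delta)$ steps give a predictor $\widehat g$ within $\epsilon^2$ of the minimum in every group. Along the segment from $\widehat g$ to $g^*$, the second derivative of $B_a$ is at most $C$. Evaluating at $s=\epsilon$ gives (6) with right side $C\epsilon$.

Round $\widehat g$ to multiples of $\epsilon$, which costs a factor $e^\epsilon$ in Lemma 2. The proof of Theorem 1 shows that the intersection $U$ of the resulting regions satisfies $\mathcal L_0Z(U)\le\rho(k)\mathcal L^*+C\epsilon$.

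Second, estimate the $2k$ conditional laws of the rounded score to total variation distance $\epsilon^2$. This takes $C\epsilon^{-5}\log(2k/\delta)$ fresh examples for each $(y,a)$. Apply the construction of Lemma 1 to the estimates, finding the kernels by linear programming, and clip the output to $\tau\pm\log(1/\epsilon)$. For each label, the true output laws in any two groups are within $2\epsilon^2$.

The estimated intersection $\widehat U$ contains $U+(\epsilon^2,\epsilon^2)$. So $K_{\widehat U}(t)\le K_U(t)+\min(2\epsilon^2e^{|t|},e^{-|t|})$, which gives $Z(\widehat U)\le Z(U)+3\epsilon$. Clipping adds at most $\epsilon$ to the loss, and passing to the true laws adds at most $\epsilon^2\cdot\epsilon^{-1}$. Rescaling $\epsilon$ and $\delta$ and applying a Chernoff bound to the number of examples with each $(y,a)$ completes the proof. ∎

## C Deferred Proofs from Sections 4 and 5

By (4), $\Phi(u,v)=\int\min(cu,(1-c)v)\,w(c)\,dc$. This function is continuous, concave and homogeneous. It vanishes on the axes and is strictly increasing off them.

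For a pair $E=(p,q)$ let $N_o(E)=\sum_rN_o(p_r,q_r)$. This is the least loss attainable from $E$ at odds $o$, divided by the loss of the best constant. Let $E_a$ be the pair of $\widehat R$ in group $a$, with region $U_a$. Put $o_a=P_{+a}/P_{-a}$ and $\bar o=\pi_+/\pi_-$. The proof of Lemma 1, with (4) in place of (5), gives
$$\widetilde{\mathcal L}=\int_0^1\min_{(\alpha,\beta)\in\bigcap_aU_a}\big[c\pi_-\alpha+(1-c)\pi_+\beta\big]\,w(c)\,dc=\mathcal L_0N_{\bar o}(E_\wedge)\le\mathcal L_0\sum_aN_{\bar o}(E_a),\tag{10}$$
where $E_\wedge$ is the meet. The inequality holds because $\bigcap_aU_a$ contains the Minkowski sum $\sum_aU_a$.

We use the following classical fact [2, 13]. Consider a finite preordered set with marginal $\mu$ and regression function $\eta(x)=\mathbb P(Y=1\mid x)$. There is a nondecreasing function $f$, the isotonic regression, with two properties:

- It is *calibrated*: $\mathbb P(Y=1\mid f)=f$.
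- For every $c\in(0,1)$, the set $\{f>c\}$ maximizes $\sum_{x\in S}\mu(x)(\eta(x)-c)$ over upper sets $S$.

By (4), $f$ then minimizes each of our losses among nondecreasing functions.

### C.1 Proof of Theorem 3

We begin with two observations.

*Competitors.* For every non-discriminatory $h\in\mathcal H$ there is a pair $E^*$ with
$$\mathcal L_0N_{\bar o}(E^*)\le\mathcal L(h),\qquad N_{o_a}(E_a)\le N_{o_a}(E^*)\ \text{ for all }a.\tag{11}$$
Indeed, let $E^*$ be the pair of the isotonic regression of the label on $h$. This predictor is calibrated, non-discriminatory, and no worse than $h$. Its likelihood ratio increases with its value, so its optimal relabeling in any group is nondecreasing and belongs to $\mathcal F$. Optimality of $\widehat R$ gives the second inequality.

*A construction.* If $N_o(E')<N_o(E)$, there is a two-group problem with
$$\mathcal L^*\le\mathcal L_0N_1(E),\qquad\widetilde{\mathcal L}\ge\mathcal L_0N_1(E').\tag{12}$$
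Take groups of equal size with odds $o$ and $1/o$, so that $\bar o=1$. In both groups let $X_1$ and $X_2$ have pairs $E$ and $E'$. Let $\mathcal F$ consist of all functions of a single coordinate. Every function of $X_1$ is non-discriminatory, while the fit in the first group is a function of $X_2$. This gives (12).

Let $E_{u,v}$ be the pair that has one atom with masses $(u,v)$ and otherwise reveals the label. Then $N_o(E_{u,v})=N_o(u,v)$, and in particular $N_o(E_{u,u})=u$.

**Part a).** Suppose $\Phi$ is within a factor $C_1$ of $u^{1-\theta}v^\theta$. Then all the functions $N_o$ are within a factor $C_1^4$ of one another. By (10) and (11), $\widetilde{\mathcal L}\le kC_1^8\mathcal L^*$.

Conversely, suppose the ratio is at most $C$. By (12), $N_o(E')<N_o(E)$ implies $N_1(E')\le CN_1(E)$. Fix $v\in(0,1)$, and compare $E_{1,v}$ with $E_{u,u}$ as $u$ tends to $N_o(1,v)\in(0,1)$ from either side. This gives
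$$C^{-1}N_1(1,v)\le N_o(1,v)\le CN_1(1,v).$$
With $f(x)=\log N_1(1,e^x)$, this says that $|f(x+x')-f(x)-f(x')|\le\log C$ for all $x$ and all $x'\le0$. Applying it at $(x+x',-x')$ and at $(x',-x')$ extends it to $x'>0$, with the bound $2\log C$.

By Hyers' theorem [12], $\lim_n2^{-n}f(2^nx)$ exists, is additive, and is within $2\log C$ of $f$. It is monotone, so it equals $\theta x$ for some $\theta$. By homogeneity, $\Phi$ is within constant factors of $u^{1-\theta}v^\theta$. Since $\Phi$ is continuous and vanishes on both axes, $0<\theta<1$.

**Part b).** We have $N_o(\epsilon\epsilon',1)=N_o(\epsilon,1)N_{o/\epsilon}(\epsilon',1)$, and similarly in the second coordinate. So the nondecreasing function $\omega$ is submultiplicative, and the hypothesis gives $\omega(\epsilon)\le C\epsilon^{\gamma}$ on $[0,1]$ for some $C,\gamma>0$.

Let $m(E)=\sum_r\min(p_r,q_r)$. For every $o$,
$$m(E)\le N_o(E)\le2\,\omega(m(E)).$$
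The first inequality holds because $N_o(u,v)\ge\min(u,v)$. For the second, merge the atoms into the two sets $\{p_r\le q_r\}$ and $\{p_r>q_r\}$, which can only increase $N_o$.

By (11), $m(E_a)\le m_0:=2C(\mathcal L(h)/\mathcal L_0)^\gamma$ for all $a$. Every $U_a$ therefore contains $(m_0,m_0)$, so $m(E_\wedge)\le2m_0$. By (10), $\widetilde{\mathcal L}/\mathcal L_0\le2C(2m_0)^\gamma$, which is the claim with exponent $\gamma^2$.

**Part c).** By monotonicity, and after exchanging the labels if necessary, $\sup_oN_o(\epsilon,1)=1$ for all $\epsilon\in(0,1)$. Fix $\epsilon$, and choose $o$ with $N_o(\epsilon,1)>1-\epsilon'$. By concavity, $N_o(u,1)\le1+(u-1)\epsilon'/(1-\epsilon)$ for $u\ge1$. For small $\epsilon'$, homogeneity then gives
$$N_o(1,1-\epsilon)\le1-\epsilon+\frac{\epsilon\epsilon'}{1-\epsilon}<1-\epsilon'<N_o(\epsilon,1).$$
Apply (12) with $E=E_{\epsilon,1}$ and $E'=E_{1,1-\epsilon}$. As $\epsilon\to0$, we have $N_1(E)\to0$ and $N_1(E')\to1$. ∎

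### C.2 Proof of Theorem 4

**Sufficiency.** In each group, a minimizer has the same loss as the isotonic regression. By (4), its threshold at $c$ is therefore optimal among upper sets for almost every $c$. So $U_a$ contains the error rates of every upper set. The thresholds of a non-discriminatory $h\in\mathcal H$ thus have error rates in $\bigcap_aU_a$, and (10) gives $\widetilde{\mathcal L}\le\mathcal L(h)$.

**Necessity.** Let $\mathcal C$ be the family of sets whose indicators lie in $\mathcal F$. It contains $\emptyset$, $\mathcal X$, and all superlevel sets of members of $\mathcal F$. Take any $(\mu,\eta)$ under which both labels occur, and let $f$ minimize the loss over $\mathcal F$. After an isotonic regression on $f$, we may assume that $f$ is calibrated. We claim that
$$\{f>c\}\text{ maximizes }\sum_{x\in S}\mu(x)(\eta(x)-c)\text{ over }S\in\mathcal C,\quad\text{for every }c\in(0,1).\tag{13}$$

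Suppose that some $S\in\mathcal C$ does strictly better. By calibration, it beats every randomized function of $f$, so its error rates lie outside the region of $f$. In particular it beats both constants, so it is positively correlated with $Y$.

Use $(\mu,\eta)$ and $f$ for the first group. Support each other group on one point of $S$ and one point outside $S$, so that $\mathbf 1_S$ has the same pair $E$ in all groups. The optimal relabeling of $\mathbf 1_S$ is nondecreasing, so $\mathcal L^*\le\mathcal L_0N_{\bar o}(E)$. But $\bigcap_aU_a$ is a proper subset of the region of $E$. Since $w>0$, (10) gives $\widetilde{\mathcal L}>\mathcal L_0N_{\bar o}(E)$. This contradiction proves (13).

Now let $\psi,\psi'\in\mathbb R^{\mathcal X}$ satisfy $\psi<\psi'$ in every coordinate. For small $\epsilon>0$, take $\mu\propto\psi'-\psi$ and $\eta=\frac12+\epsilon\psi/(\psi'-\psi)$. The weights in (13) at $c=\frac12$ and $c=\frac12-\epsilon$ are proportional to $\psi$ and $\psi'$. Hence some $\psi$-maximizer in $\mathcal C$ is contained in some $\psi'$-maximizer.

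Given $S,S'\in\mathcal C$, choose $\psi'$ in $(0,1)$ on $S\cup S'$ and below $-|\mathcal X|$ elsewhere, with distinct subset sums. It has a unique maximizer $S''$, and $S''\subseteq S\cup S'$ because $\emptyset\in\mathcal C$. There is a $\psi<\psi'$ that is positive on $S$ and negative elsewhere, and its unique maximizer is $S$. So $S\subseteq S''$, and likewise $S'\subseteq S''$. Thus $\mathcal C$ is closed under unions. Exchanging signs and taking complements shows that it is closed under intersections.

A family of subsets of a finite set that contains $\emptyset$ and $\mathcal X$ and is closed under both operations is the family of upper sets of a preorder [8]. Every member of $\mathcal F$ is nondecreasing for this preorder. Conversely, let $\eta$ be nondecreasing and non-constant, and let $\mu$ be uniform. For all but finitely many $c$, the unique maximizer in (13) is $\{\eta>c\}$. Hence $\eta=f\in\mathcal F$. The constants belong to $\mathcal F$ by recalibration. ∎
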